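# Tight Local Rounding of the Monotone Stochastic Steiner Tree LP, with Improved Approximations for Stochastic Network Design

Claude

*Autonomous unpublished manuscript*

We consider rooted Steiner tree and single-cable single-sink network design in the two-stage model with an explicit list of scenarios, each of which rescales all edge costs uniformly. Gupta, Ravi, and Sinha (2007) rounded a monotone flow relaxation of the Steiner tree problem *locally*, losing a factor of 20 in the first stage and in all scenarios simultaneously. We reduce this factor to 4 with a deterministic algorithm, and we prove that no smaller local factor is possible for this relaxation. For network design with monotone routes, we reduce their approximation ratio from 72.435 to 7.5, or to 8.5 with a local guarantee. When second-stage cables are never cheaper to route on than first-stage cables, we give a randomized 5.6-approximation against the unrestricted optimum. Without that assumption, requiring a first-stage tree can cost an unbounded factor. Finally, we obtain a factor of 5.25 for the budgeted and demand-robust Steiner tree problems with an arbitrary first stage. The previously published ratio for the latter is 30.

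*Key words:* stochastic optimization; Steiner tree; network design; LP rounding; per-scenario guarantees; robust optimization

## 1. Introduction

A network is often built in two steps. Some links are installed early, when only a forecast is available, and the rest are added at different prices once the demand is known. A plan of small expected cost may still be very expensive in the scenario that actually occurs. A planner with a budget for each outcome needs one first-stage network that is good for all outcomes at once.

Gupta, Ravi, and Sinha [11] gave algorithms of this kind for two problems. In the *Steiner tree* problem, the terminals of the realized scenario must be connected to a root. In *single-cable single-sink network design*, they must also send flow to the root, and each cable has a routing cost as well as a building cost. Both algorithms round a relaxation in which flow is *monotone*: it uses second-stage edges first and first-stage edges afterwards. The factors obtained were 20 and 72.435.

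**1.1. Local approximation.** A rounding is *local* if it bounds the first-stage cost and the cost of every scenario by multiples of the corresponding fractional costs. It therefore also handles per-scenario budgets and worst-case objectives. We determine exactly which local factors are achievable for the monotone Steiner tree relaxation, and we use the answer to improve the network design and risk-bounded results of [11].

We do not improve the approximation ratio for the *expected* cost of stochastic Steiner tree, where sampling already gives 3.39 (see §2.3). Our Steiner tree results concern bounds that hold in all scenarios simultaneously.

## 2. Overview

**2.1. Problem definitions.** We are given a connected graph $G=(V,E)$ with root $r$ and edge lengths $c(e)>0$; edges of length zero can be contracted. Let $c(u,v)$ be the shortest-path distance, extended to sets by taking the minimum, and let $D_v=c(v,r)$. For $x\in\mathbb R^E$, write $c(x)=\sum_e c(e)x_e$. The set of edges with exactly one end in $U$ is $\partial U$.

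Scenario $k\in\{1,\dots,m\}$ has a terminal set $S_k\subseteq V\setminus\{r\}$, a probability $p_k$, and a building multiplier $\sigma_k>0$. The first stage has multiplier $\sigma_0>0$.

In *stochastic Steiner tree*, we choose edge sets $E_0,\dots,E_m$ such that $E_0\cup E_k$ connects $S_k$ to $r$ for every $k\ge1$. The costs are $\mathrm{Cost}_i=\sigma_i c(E_i)$. In a *tree solution*, $E_0$ is a tree containing $r$.

In *stochastic network design*, there are also routing multipliers $\delta_0,\dots,\delta_m\ge0$, and each $v\in S_k$ has a demand $q_{kv}\ge 0$. (Demands are 1 in [11].) Each terminal chooses a route to $r$ consisting of first-stage steps along $E_0$ and second-stage steps along $E_k$. If these have total lengths $\mathrm{len}^0_{kv}$ and $\mathrm{len}^1_{kv}$, then

$$\mathrm{Cost}_0=\sigma_0c(E_0),\qquad \mathrm{Cost}_k=\sigma_kc(E_k)+\sum_{v\in S_k}q_{kv}\bigl(\delta_0\,\mathrm{len}^0_{kv}+\delta_k\,\mathrm{len}^1_{kv}\bigr).$$

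A solution is *monotone* if $E_0$ is a tree containing $r$ and every route makes its second-stage steps before its first-stage steps. This is the version approximated in [11]. In both problems, the expected cost is $\mathrm{Cost}_0+\sum_kp_k\mathrm{Cost}_k$.

Our algorithms may buy a pair $uv$ at length $c(u,v)$, which means buying a shortest path. At the end we replace the first-stage subgraph by its shortest-path tree from $r$. All routes we construct are monotone, so this increases no cost.

**2.2. Overview of results and algorithms.** All our algorithms run in polynomial time. Only the one in Theorem 4.2 is randomized.

| Problem | Earlier factor | This paper |
|---|---|---|
| Local rounding of the monotone Steiner tree LP | 20 [11] | **4**, tight (Theorems 3.1, 3.2) |
| Monotone network design | 72.435 [11] | **7.5** (Theorem 4.3) |
| Unrestricted network design, all $\delta_k\ge\delta_0$ | none stated in [11] | **5.6** (Theorem 4.2) |
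| Budgeted Steiner tree, tree solutions | 20 [11] | **4** (Theorem 5.1) |
| Budgeted Steiner tree, arbitrary solutions | none stated in [11] | **5.25** (Theorem 5.2) |
| Demand-robust Steiner tree, explicit scenarios | 30 [4] | **5.25** (Corollary 5.1) |
| Budgeted monotone network design | 72.435 [11] | **8.5** (Theorem 5.3) |

Section 3 shows that the relaxation can always be rounded with first-stage factor $a$ and per-scenario factor $b$ exactly when $1/a+1/b\le1/2$. The rounding in [11] selects single terminals for the first stage and later pays to cross whole clusters to reach them. We select whole clusters. Each cluster carries a signed *balance*. A nonnegative balance lets the first stage pay for the cluster, and a nonpositive balance lets its scenario pay.

Section 4 adds routing costs. It also answers the question of [11, §4.2] whether some near-optimal solution has a tree as its first stage. Up to a constant factor, the answer is yes if all $\delta_k\ge\delta_0$, and no in general. Section 5 treats budgets.

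**2.3. Related work.** The closest work is [11], from which we take the models and the relaxation. Its authors note that they did not optimize their constants. Dhamdhere et al. [4] built on its rounding to obtain a 30-approximation for demand-robust Steiner tree with explicit scenarios. Hershkowitz, Ravi, and Singla [12] later used it to obtain a ratio of $30/(1-1/e)$ for an expected-maximum objective. We know of no published improvement on the ratios 72.435 and 30.

Boosted sampling [9, 10], combined with the Steiner tree algorithm of Byrka et al. [2], gives a 3.39-approximation for the expected cost of stochastic Steiner tree. Its guarantee does not cover all scenarios simultaneously. A 4.5-approximation is known in the different robust model whose scenarios are all terminal sets of a given size [8]. Per-scenario guarantees for facility location appear in [3], and local rounding is an ingredient in the distributionally robust framework of [14].

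We use several known ideas. Moats come from Agrawal, Klein, and Ravi [1]. Choosing separated representatives in order of radius follows [16, 11], and defining a radius by an accumulated payment resembles Mettu and Plaxton [15]. Other borrowed tools are credited where they appear.

## 3. Stochastic Steiner tree

We write the relaxation (8)–(13) of [11] with explicit transition variables. It has vectors $x^0,\dots,x^m\in\mathbb R^E_{\ge0}$. For each $k$ and $v\in S_k$, it has a probability distribution $\pi_{kv}$ on $V$, which says where the flow of $v$ changes stage, and two nonnegative directed flows $f^1_{kv}$ and $f^0_{kv}$. Let $\mathrm{out}_f(z)$ be the net outflow of $f$ at $z$, and let $f(e)$ be the total flow on $e$ in both directions. The constraints are

$$\begin{aligned}
\mathrm{out}_{f^1_{kv}}(z)&=\mathbf 1[z=v]-\pi_{kv}(z) &&\forall z\in V,\\
\mathrm{out}_{f^0_{kv}}(z)&=\pi_{kv}(z)-\mathbf 1[z=r] &&\forall z\in V,\\
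f^1_{kv}(e)&\le x^k_e,\qquad f^0_{kv}(e)\le x^0_e &&\forall e\in E.
\end{aligned}\tag{P}$$

Every tree solution gives a feasible point of (P). For any feasible point, any $v\in S_k$, and any $U\subseteq V\setminus\{r\}$,

$$x^0(\partial U)\ge\pi_{kv}(U),\qquad\text{and}\qquad x^k(\partial U)\ge1-\pi_{kv}(U)\ \text{ if }v\in U.\tag{1}$$

**3.1. Tree solutions.** We first compare (P) with arbitrary solutions. Comparisons losing a factor of 2 appear in [11, Lemma 3.1] and [4]. The next lemma refines the former construction. At $t=1/3$ it loses only $4/3$ in every coordinate.

**Lemma 3.1.** *For every Steiner tree solution $(E_0,\dots,E_m)$ and every $t\in(0,1]$, there is a feasible point of* (P) *with*

$$c(x^0)\le\frac{(1+t)^2}{4t}\,c(E_0),\qquad c(x^k)\le(1+t)\,c(E_k)\quad(k\ge1).$$

*Proof.* Put $A=(1+t)^2/(4t)$ and $B=1+t$. The vectors that dominate $(c(x^0),\dots,c(x^m))$ for some feasible point form an upward-closed polyhedron in $\mathbb R_{\ge0}^{m+1}$. If the lemma fails, a weight vector $w\ge0$ strictly separates the desired vector of bounds from this polyhedron. After increasing $w_0$ slightly and scaling, we may assume $w_0=1$. It therefore suffices to find, for any $w_1,\dots,w_m\ge0$, a feasible point with

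$$c(x^0)+\sum_kw_kc(x^k)\le A\,c(E_0)+B\sum_kw_kc(E_k).\tag{2}$$

Let $H_k\subseteq E_0\cup E_k$ be a tree containing $S_k$ and $r$, and let $W_e=\sum_{k:e\in H_k}w_k$. Set $x^0_e=\min\{1,tW_e\}$. Set $x^k_e=1-x^0_e$ on $H_k$, and $x^k_e=0$ elsewhere.

The coefficient of $c(e)$ on the left of (2) is $(1+t)W_e-tW_e^2$ if $tW_e\le1$, and is 1 otherwise. In both cases it is at most $\min\{A,BW_e\}$. Use the first bound for $e\in E_0$ and the second for $e\notin E_0$. This gives (2).

For feasibility, fix $v\in S_k$. Let $v=u_0,\dots,u_j=r$ be its path in $H_k$, with edges $e_i=u_{i-1}u_i$. Put $M_0=0$ and $M_i=\max\{x^0_{e_1},\dots,x^0_{e_i}\}$. Define

$$\pi_{kv}(u_{i-1})=M_i-M_{i-1}\quad(1\le i\le j),\qquad \pi_{kv}(r)=1-M_j.$$

The flow $f^1_{kv}$ sends $1-M_i\le x^k_{e_i}$ along $e_i$.

By max-flow min-cut, $f^0_{kv}$ exists if $x^0(\partial U)\ge\pi_{kv}(U)$ for all $U\not\ni r$. Suppose $\pi_{kv}(U)>0$, and take the largest $i$ with $u_{i-1}\in U$ and $\pi_{kv}(u_{i-1})>0$. Then $\pi_{kv}(U)\le M_i=x^0_{e_i}$. Every tree $H_{k'}$ containing $e_i$ also contains $r$, so it has an edge in $\partial U$. Hence $\sum_{e\in\partial U}W_e\ge W_{e_i}$. The function $W\mapsto\min\{1,tW\}$ is nondecreasing and subadditive, so $x^0(\partial U)\ge x^0_{e_i}$. ∎

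**3.2. LP rounding algorithm.** Fix a feasible point of (P) and a number $\theta\in(0,1)$. For $U\subseteq V\setminus\{r\}$, let

$$g(U)=\max_{k,\;v\in S_k}\pi_{kv}(U).$$

This function is nondecreasing under inclusion. By (1),

$$x^0(\partial U)\ge g(U),\qquad\text{and}\qquad x^k(\partial U)\ge1-g(U)\ \text{ if }U\cap S_k\ne\varnothing.\tag{3}$$

*Rounding overview.* We choose a set $X\ni r$ and buy a minimum spanning tree on it, of length $\mathrm{mst}(X)$. In scenario $k$ we buy a shortest forest on $S_k\cup X$ in which each tree contains exactly one vertex of $X$. Its length is denoted $\mathrm{mst}(S_k\mid X)$. We arrange that $g$ averages at least $\theta$ over the moats of the first-stage tree, and at most $\theta$ over the moats of each recourse forest.

**3.2.1. Clusters and moats.** For $Z\subseteq V$ and $\rho\ge0$, join two vertices of $Z$ when their distance is at most $2\rho$. The components of this graph are the *$\rho$-components* of $Z$. If $r\in Z$, those not containing $r$ are the *$\rho$-clusters*, and we denote their family by $\mathcal C_\rho(Z)$. The *moat* of a $\rho$-cluster $Y$ is

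$$\mathbf B(Y,\rho)=\{u\in V:c(u,Y)\le\rho\}.$$

At a given radius, these moats are disjoint and avoid $r$.

For $X\ni r$, let $\mathcal F_\rho(S\mid X)$ consist of the clusters $Y\in\mathcal C_\rho(S\cup\{r\})$ with $c(Y,X)>2\rho$. We call them *free*. In a minimum spanning tree of $S\cup X$ with $X$ contracted, the number of edges longer than $2\rho$ is $|\mathcal F_\rho(S\mid X)|$, by Kruskal's algorithm. Thus

$$\mathrm{mst}(S\mid X)=2\int_0^\infty|\mathcal F_\rho(S\mid X)|\,d\rho,\qquad \mathrm{mst}(Z)=2\int_0^\infty|\mathcal C_\rho(Z)|\,d\rho.\tag{4}$$

In particular, $\mathrm{mst}(S\mid X)$ does not increase when $X$ grows. We also need the standard moat-packing bound.

**Proposition 3.1.** *For every $Z\ni r$ and $x\in\mathbb R^E_{\ge0}$,*

$$\int_0^\infty\sum_{Y\in\mathcal C_\rho(Z)}x(\partial\mathbf B(Y,\rho))\,d\rho\le c(x).$$

*Proof.* Fix an edge $e=uv$. Let $u',v'\in Z$ be nearest to $u,v$, and put $\rho^*=\frac12(c(u,Z)+c(v,Z)+c(u,v))$. This is at least $c(u,Z)$ and at least $c(v,Z)$.

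Suppose $\rho\ge\rho^*$ and $u\in\mathbf B(Y,\rho)$. Then $c(u',Y)\le2\rho$, so $u'\in Y$. Also $c(u',v')\le2\rho$, so $v'\in Y$ and $v\in\mathbf B(Y,\rho)$. Thus a moat can contain $u$ without $v$ only when $c(u,Z)\le\rho<\rho^*$, and symmetrically for $v$. The two intervals have total length $c(u,v)\le c(e)$. ∎

**3.2.2. Balances and requests.** If $Y$ is a $\tau$-cluster of some $S_k\cup\{r\}$, its *balance* is

$$\Psi(Y,\tau)=\int_0^\tau\ \sum_{Y'\text{ a }\rho\text{-component of }Y}\bigl(g(\mathbf B(Y',\rho))-\theta\bigr)\,d\rho.$$

We use the same formula at smaller radii. The pair $(Y,\tau)$ is a *request* if $Y$ is such a $\tau$-cluster and

$$\Psi(Y,\tau)\ge0\qquad\text{and}\qquad g(\mathbf B(Y,\tau))\ge\theta.$$

The algorithm is as follows.

1. For each set $Y$ occurring in a request, list its request of least radius.
2. Start with $X=\{r\}$ and scan the list in nondecreasing order of radius.
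3. *Accept* a scanned request $(Y,\tau)$ if $c(Y,X)>2\tau$, and in that case add all of $Y$ to $X$.

The clusters of one scenario, over all radii, form a laminar family of at most $2|S_k|$ sets. Each is a cluster on an interval of the form $[\rho_0,\rho_1)$. The function $g(\mathbf B(Y,\cdot))$ is a right-continuous step function, and $\Psi(Y,\cdot)$ is continuous and piecewise linear. All breakpoints are distances or half-distances. The least radii therefore exist and can be computed in polynomial time.

Whether or not a listed request is accepted, the final set $X$ satisfies

$$c(Y,X)\le2\tau\qquad\text{for every request }(Y,\tau).\tag{5}$$

**3.2.3. The first-stage tree.**

**Lemma 3.2.** $\mathrm{mst}(X)\le\frac2\theta\,c(x^0)$.

*Proof.* Let $(Y_i,\tau_i)$ be the accepted requests. Each satisfies

$$c(Y_i,X\setminus Y_i)>2\tau_i.$$

For the root and earlier sets, this is the acceptance rule. For a later set $Y_j$, it follows from $c(Y_i,Y_j)>2\tau_j\ge2\tau_i$.

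Consequently, the $\rho$-clusters of $X$ are of two kinds. The first kind consists of all $\rho$-components of the sets $Y_i$ with $\tau_i>\rho$. Summing $g-\theta$ over their moats and integrating gives exactly $\sum_i\Psi(Y_i,\tau_i)\ge0$.

Any other cluster meets some $Y_i$ with $\tau_i\le\rho$, and so contains all of $Y_i$. Its moat contains $\mathbf B(Y_i,\tau_i)$, and hence has $g\ge\theta$. Combining the two kinds and using (4), (3), and Proposition 3.1,

$$\frac\theta2\,\mathrm{mst}(X)\le\int_0^\infty\sum_{Y\in\mathcal C_\rho(X)}g(\mathbf B(Y,\rho))\,d\rho\le c(x^0).\qquad∎$$

**3.2.4. Recourse forests for scenarios.** Fix $k$, and abbreviate $\mathcal F_\rho=\mathcal F_\rho(S_k\mid X)$. If $Y\in\mathcal F_\rho$ and $\rho'\le\rho$, then all $\rho'$-components of $Y$ belong to $\mathcal F_{\rho'}$.

**Lemma 3.3.** *If $Y\in\mathcal F_\rho$, then $\Psi(Y,\rho)\le0$.*

*Proof.* We use induction on $|Y|$. Let $\rho_0\le\rho$ be the least radius at which $Y$ is a cluster. If $|Y|=1$, then $\rho_0=0$ and $\Psi(Y,\rho_0)=0$. Otherwise, at radii just below $\rho_0$, the set $Y$ splits into smaller free clusters, and its balance is the sum of theirs. Induction and continuity give $\Psi(Y,\rho_0)\le0$.

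On $[\rho_0,\rho]$ the integrand defining $\Psi$ is $g(\mathbf B(Y,\cdot))-\theta$, which is nondecreasing. If $\Psi(Y,\rho)>0$, this integrand is positive at $\rho$. Then $(Y,\rho)$ is a request, and (5) contradicts $c(Y,X)>2\rho$. ∎

**Lemma 3.4.** $\mathrm{mst}(S_k\mid X)\le\frac2{1-\theta}\,c(x^k)$.

*Proof.* The family $\bigcup_\rho\mathcal F_\rho$ is laminar. For each maximal member $Y$, let $\rho_Y=\sup\{\rho:Y\in\mathcal F_\rho\}$. For $\rho<\rho_Y$, the members of $\mathcal F_\rho$ inside $Y$ are exactly the $\rho$-components of $Y$. For $\rho>\rho_Y$ there are none. By Lemma 3.3 and continuity,

$$\int_0^\infty\sum_{Y\in\mathcal F_\rho}\bigl(g(\mathbf B(Y,\rho))-\theta\bigr)\,d\rho=\sum_{Y\text{ maximal}}\Psi(Y,\rho_Y)\le0.$$

Now (4), (3), and Proposition 3.1 give

$$\frac{1-\theta}2\,\mathrm{mst}(S_k\mid X)\le\int_0^\infty\sum_{Y\in\mathcal F_\rho}\bigl(1-g(\mathbf B(Y,\rho))\bigr)\,d\rho\le c(x^k).\qquad∎$$

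**3.2.5. The final solution.** Lemmas 3.2 and 3.4 prove the rounding theorem.

**Theorem 3.1.** *For every feasible point of* (P) *and every $\theta\in(0,1)$, there is a tree solution with*

$$c(E_0)\le\frac2\theta\,c(x^0),\qquad c(E_k)\le\frac2{1-\theta}\,c(x^k)\quad\text{for all }k\ge1.$$

*For rational data, it can be found deterministically in polynomial time. In particular,* (P) *can be rounded locally within a factor of 4.*

**3.3. A matching lower bound.** The entire trade-off in Theorem 3.1 is best possible.

**Theorem 3.2.** *Let $a,b>0$ satisfy $1/a+1/b>1/2$. There are an instance and a feasible point of* (P) *for which no solution, tree or otherwise, has $c(E_0)\le a\,c(x^0)$ and $c(E_k)\le b\,c(x^k)$ for all $k\ge1$.*

*Proof.* Choose $\lambda\in(0,1)$ with $1-2/b<\lambda<2/a$, and an integer $s\ge1/\lambda$. Take the complete graph with unit lengths on $r$ and $n$ other vertices, where $n$ is large. Every set of $s$ nonroot vertices is a scenario.

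Put $x^0_e=1/(n-s)$ on edges at $r$, and $x^0_e=\lambda/(n-s)$ on all other edges. Put $x^k_e=(1-\lambda)/(s-1)$ on edges inside $S_k$, and zero elsewhere.

A terminal $v\in S_k$ keeps $\lambda$ units at $v$ and sends $(1-\lambda)/(s-1)\le\lambda$ units to each other terminal on second-stage edges. All flow then changes stage. Each vertex of $S_k$ spreads what it holds evenly over the $n-s$ remaining nonroot vertices, which forward it to $r$. This point is feasible, and

$$c(x^0)=(\lambda/2+o(1))\,n,\qquad c(x^k)=s(1-\lambda)/2.$$

For large $n$, the bound $c(E_0)\le a\,c(x^0)$ implies $|E_0|\le n-s$. Then $(V,E_0)$ has at least $s$ components avoiding $r$. A scenario with one terminal in each of $s$ such components needs $c(E_k)\ge s>b\,c(x^k)$. ∎

## 4. Stochastic network design

**4.1. Problem formulation.** We again use (P). Write $\ell^i_{kv}=\sum_ec(e)f^i_{kv}(e)$, and define the fractional costs

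$$\mathrm{LP}_0=\sigma_0c(x^0),\qquad \mathrm{LP}_k=\sigma_kc(x^k)+\sum_{v\in S_k}q_{kv}\bigl(\delta_0\ell^0_{kv}+\delta_k\ell^1_{kv}\bigr).$$

Every monotone solution gives a feasible point with $\mathrm{LP}_i\le\mathrm{Cost}_i$ for all $i$. Flow decomposition gives

$$\ell^0_{kv}\ge\sum_z\pi_{kv}(z)D_z,\qquad \ell^0_{kv}+\ell^1_{kv}\ge D_v.\tag{6}$$

When a scenario is fixed, we drop the subscript $k$ from $S,\sigma,\delta,q,\pi,\ell$.

The following example shows that, for general multipliers, an algorithm whose first stage is a tree cannot compete with the unrestricted optimum.

**Example 4.1.** Let $j\ge2$ be an integer and let $\Delta=2j^2$. Take a $\Delta$-regular graph $H$ of girth greater than $2j+2$, which exists by [5]. Let it have $n$ vertices and unit lengths, and join every vertex to a new root by an edge of length $j$. Each vertex $h$ of $H$ defines a scenario of probability $1/n$. Its terminals are the neighbors of $h$ in $H$, with unit demands. Set $\sigma_0=1/n$, $\delta_0=1$, $\sigma_h=2j$, and $\delta_h=0$.

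Buying $H$ in the first stage and the edge $hr$ in scenario $h$ has expected cost $\Delta/2+\Delta+\Delta=5\Delta/2$.

Now let $E_0$ be any forest, even in the metric completion. Let $F\subseteq H$ be the union of the shortest paths representing its edges of length less than $j$. Then $F$ has fewer than $nj$ edges. In scenario $h$, call a terminal *short* if its route has first-stage length less than $j$. Such a route begins with a walk in $F$ of length less than $j$ that ends at an endpoint of an edge of $E_h$.

If two short terminals $u,u'$ reach the same endpoint, then $F$ contains a $u$–$u'$ path shorter than $2j$. By the girth, this path is $u,h,u'$. Hence at most $\deg_F(h)+2|E_h|$ terminals are short, and

$$\mathrm{Cost}_h\ge2j|E_h|+j\bigl(\Delta-\deg_F(h)-2|E_h|\bigr)=j(\Delta-\deg_F(h)).$$

The expected cost is at least $j(\Delta-2j)\ge j\Delta/2$. This is at least $j/5$ times the optimum.

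**4.2. Preliminaries.** As in [11], we use light approximate shortest-path trees.

**Theorem 4.1** (Khuller, Raghavachari, and Young [13]). *Given a rooted connected graph with nonnegative lengths and $\beta>1$, one can find in polynomial time a spanning tree that stretches distances to the root by at most $\beta$ and has length at most $1+2/(\beta-1)$ times that of a minimum spanning tree.*

Our second tool adds exits, called *ports*, to a tree. Its proof rounds demands randomly along the tree, in the spirit of the redistribution step of Gupta, Kumar, and Roughgarden [7]. Distances in a tree $K$ are written $c_K$.

**Lemma 4.1.** *Let $K$ be a tree rooted at $o$, with vertex demands $q_v\ge0$. Let $\sigma,\varepsilon>0$ and $\Lambda\ge\delta\ge0$. Building $K$ costs $\sigma c(K)$, and moving a unit of demand in $K$ costs $\delta$ per unit length. Demand may exit at $o$, or at any vertex $v$ where a port has been opened at cost $\sigma h_v\ge0$. Exiting at $v$ costs at most $Q_v$ per unit. Suppose that*

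$$Q_o\le Q_v+\Lambda\,c_K(v,o)\qquad\text{for all }v.$$

*Then one can choose ports, and one exit for each demand, deterministically in polynomial time, with total cost at most*

$$(1+\varepsilon)\sigma c(K)+\sum_vq_v\Bigl(Q_v+\frac{\delta+\Lambda}{4\varepsilon}\,h_v\Bigr).$$

*Proof.* If $\Lambda=0$, send everything to $o$. Otherwise let $\mu=4\varepsilon\sigma/(\delta+\Lambda)$. Lay out consecutive half-open intervals of lengths $q_v$ in depth-first order. Choose $\xi$ uniformly in $[0,\mu)$, and let $N_v$ count the points of $\xi+\mu\mathbb Z$ in the interval of $v$. Open a port wherever $N_v\ge1$. Since $\mathbf E[N_v]=q_v/\mu$, the expected opening cost is at most $\frac{\delta+\Lambda}{4\varepsilon}\sum_vq_vh_v$.

Consider the flow in $K$ in which each $v$ supplies $q_v$ and absorbs $\mu N_v$, while $o$ absorbs a further amount $y=\sum_v(q_v-\mu N_v)$. If $y<0$, this is an artificial supply at $o$. Let $\phi_e$ be the signed flow toward $o$ on edge $e$.

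The vertices below $e$ occupy one interval. If its length divided by $\mu$ has fractional part $\zeta$, then $\phi_e=\mu\zeta$ with probability $1-\zeta$, and $\phi_e=-\mu(1-\zeta)$ otherwise. Hence the positive and negative parts satisfy $\mathbf E[\phi_e^+]=\mathbf E[\phi_e^-]\le\mu/4$. Also $\mathbf E[y]=0$.

We claim that the true demands can be moved to exits, fractionally, with moving and exit cost at most

$$\sum_v\mu N_vQ_v+yQ_o+\sum_ec(e)\bigl(\delta\phi_e^++\Lambda\phi_e^-\bigr).\tag{7}$$

Decompose the flow into paths from supplies to absorptions, following its direction. A path carrying true demand contributes at least its cost to (7). A path carrying artificial supply runs down from $o$ to some $v$, and contributes $Q_v-Q_o+\Lambda c_K(v,o)\ge0$ per unit. Discarding the artificial paths proves the claim.

The expectation of (7) is at most $\sum_vq_vQ_v+\varepsilon\sigma c(K)$. Once the ports are fixed, sending each demand entirely to its cheapest exit costs no more. Finally, only $O(|V(K)|)$ port sets arise as $\xi$ varies, so we can try them all. ∎

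Taking $o=r$, $h_v=D_v$, $Q_v=\delta D_v$, and $\Lambda=\delta$ recovers a bound of Foos, Held, and Spitzley [6, Theorem 4.7]. Lemma 4.1 extends their bound to general exit prices.

**Corollary 4.1.** *Given a tree $K\ni r$ with demands, one cable type $(\sigma,\delta)$, and $\varepsilon>0$, we can add direct edges to $r$ and route all demands to $r$ at total cost at most*

$$(1+\varepsilon)\sigma c(K)+\Bigl(1+\frac1{2\varepsilon}\Bigr)\delta\sum_vq_vD_v.$$

We now separate the two stages. Fix $X\ni r$ and $\beta>1$. A *plan* for a scenario consists of second-stage edges and, for each terminal, a walk along them to an *entry vertex* in $X$. Its *$\beta$-cost* is its building and routing cost, plus $\beta\delta_0D_z$ for each unit of demand entering at $z$.

**Lemma 4.2.** *Given a tree $T$ containing $X$ and plans of $\beta$-costs $\Gamma_1,\dots,\Gamma_m$, we can find a monotone solution with either one of the following guarantees:*

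(i) *its expected cost is at most $\bigl(1+\frac1{2(\beta-1)}\bigr)\sigma_0c(T)+\sum_kp_k\Gamma_k$;*

(ii) *$\mathrm{Cost}_0\le\bigl(1+\frac2{\beta-1}\bigr)\sigma_0c(T)$, and $\mathrm{Cost}_k\le\Gamma_k$ for all $k\ge1$.*

*Proof.* For (i), give each $z\in X$ the expected demand entering there. Apply Corollary 4.1 to $T$ with cable $(\sigma_0,\delta_0)$ and $\varepsilon=1/(2(\beta-1))$. The last term of its bound equals the expected entry charge. For (ii), apply Theorem 4.1 to the complete graph on $V(T)$. ∎

**Lemma 4.3.** *For any scenario and any $\varepsilon>0$, we can find a plan of $\beta$-cost at most $(1+\varepsilon)\sigma\,\mathrm{mst}(S\mid X)+\sum_{v\in S}q_vR_v$, where*

$$R_v=\begin{cases}\bigl(1+\frac1{2\varepsilon}\bigr)\delta\,c(v,X)+2\beta\delta_0D_v&\text{if }\delta\ge\beta\delta_0,\\[4pt] \bigl(\beta\delta_0+\frac{\delta+\beta\delta_0}{4\varepsilon}\bigr)D_v&\text{if }\delta<\beta\delta_0.\end{cases}$$

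*Proof.* Apply Lemma 4.1 to each tree of the forest defining $\mathrm{mst}(S\mid X)$, rooted at its vertex $o\in X$. Exiting at $o$ costs $\beta\delta_0D_o$.

If $\delta\ge\beta\delta_0$, a port is an edge to the nearest vertex of $X$. Take $h_v=c(v,X)\le D_v$, $Q_v=\delta h_v+\beta\delta_0(D_v+h_v)$, and $\Lambda=\delta$.

If $\delta<\beta\delta_0$, a port is an edge to $r$. Take $h_v=D_v$, $Q_v=\beta\delta_0D_v$, and $\Lambda=\beta\delta_0$.

In both cases, the hypothesis on $Q_o$ follows from $D_o\le D_v+c_K(v,o)$. ∎

**4.3. Special case: $\delta_k\ge\delta_0$ for all $k$.** Here the surcharge for second-stage routing behaves like a collection of one-terminal Steiner scenarios. We can therefore choose $X$ by boosted sampling [9]. We include its short analysis in the form we need.

**Theorem 4.2.** *If $\delta_k\ge\delta_0$ for all $k$, stochastic network design has a randomized 5.6-approximation algorithm. Its output is monotone, and it is compared with the unrestricted optimum.*

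*Proof.* Form an indexed family of weighted sets. It contains each $S_k$ with weight $p_k\sigma_k$. For each $k$ and $v\in S_k$, it also contains $\{v\}$ with weight $p_k(\delta_k-\delta_0)q_{kv}$. Write $w_A$ for the weight of a member $A$.

Fix an optimal solution with first stage $E_0^*$. Let $E_A^*$ be the second-stage edges of the corresponding scenario or route. Then $E_0^*\cup E_A^*$ connects $A$ to $r$. Every route from $v$ has length at least $D_v$, so $\mathrm{OPT}\ge\Phi+\bar D$, where

$$\Phi=\sigma_0c(E_0^*)+\sum_Aw_Ac(E_A^*),\qquad \bar D=\delta_0\sum_kp_k\sum_{v\in S_k}q_{kv}D_v.$$

Sample each $A$ independently with probability $\min\{1,w_A/\sigma_0\}$. Let $X$ consist of $r$ and the sampled sets. The optimal Steiner tree on $X$ has expected length at most $\Phi/\sigma_0$. Compute $T$ with the 1.39-approximation for Steiner tree of [2]. Then

$$\sigma_0\mathbf E[c(T)]\le1.39\,\Phi,\qquad \sigma_0\mathbf E[\mathrm{mst}(X)]\le2\Phi.$$

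Let $X_A$ consist of $r$ and the sampled members other than $A$. Root a minimum spanning tree of $X$ at $r$. For sampled $A$, the parent edges of the vertices in $A\setminus X_A$ connect them to $X_A$, and these vertex sets are disjoint. Thus $\sum_{A\text{ sampled}}\mathrm{mst}(A\mid X_A)\le\mathrm{mst}(X)$.

If $w_A\ge\sigma_0$, then $\mathrm{mst}(A\mid X)=0$. For the other members, use $\mathrm{mst}(A\mid X)\le\mathrm{mst}(A\mid X_A)$ and the independence of $X_A$ from the sampling of $A$. This gives

$$\sum_Aw_A\mathbf E[\mathrm{mst}(A\mid X)]\le\sigma_0\mathbf E[\mathrm{mst}(X)]\le2\Phi.$$

Apply Lemma 4.3 with $\beta=1.9$ and $\varepsilon=0.7$. Put $\kappa=1+\frac1{2\varepsilon}=\frac{12}7$, so that $1+\varepsilon\le\kappa<2$. In both cases of the lemma,

$$R_v\le\kappa(\delta_k-\delta_0)\,c(v,X)+(\kappa+2\beta)\delta_0D_v.$$

The first case uses $c(v,X)\le D_v$, and the second has $R_v\le\kappa\beta\delta_0D_v$. Hence $\sum_kp_k\mathbf E[\Gamma_k]\le2\kappa\Phi+(\kappa+2\beta)\bar D$. By Lemma 4.2(i), the expected cost is at most

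$$\Bigl(\frac{14}9\cdot1.39+\frac{24}7\Bigr)\Phi+\Bigl(\frac{12}7+3.8\Bigr)\bar D\le5.6\,\mathrm{OPT}.\qquad∎$$

**4.4. General case.** Fix a feasible point of (P). For every $k$ and $v\in S_k$, add an auxiliary scenario $\{v\}$ with the same flows and with second-stage vector $(f^1_{kv}(e))_e$. The point remains feasible. Run the algorithm of §3.2. With $b=2/(1-\theta)$, Lemmas 3.2 and 3.4 give

$$\mathrm{mst}(X)\le\frac2\theta c(x^0),\qquad \mathrm{mst}(S_k\mid X)\le b\,c(x^k),\qquad c(v,X)\le b\,\ell^1_{kv}.\tag{8}$$

If $\delta_k<\delta_0$, some terminals cannot afford to route on first-stage cables. As in [11], we give them a separate second-stage tree. The next lemma bounds its length.

**Lemma 4.4.** *Fix scenario $k$ and $\gamma\in[0,1)$, and let $S(\gamma)=\{v\in S:\ell^0_v\le\gamma D_v\}$. Then*

$$\mathrm{mst}(S(\gamma)\cup\{r\})\le\frac2{1-\gamma}\,c(x^k).$$

*Proof.* Order $S(\gamma)$ by nondecreasing $D_v$. Call the first vertex of each cluster of $S(\gamma)\cup\{r\}$ its *leader*. Each $v$ is a leader on an interval $[0,\rho_v)$ with $\rho_v\le D_v/2$. By (4), the spanning tree has length $2\sum_v\rho_v$.

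While $v$ leads a cluster $Y_\rho$, every $z\in\mathbf B(Y_\rho,\rho)$ has $D_z\ge D_v-\rho$. For every vertex $z$,

$$\int_0^{\rho_v}\mathbf 1[D_z\ge D_v-\rho]\,d\rho\le\rho_v\frac{D_z}{D_v}.$$

This is clear if $D_z\ge D_v$. Otherwise the left side is $\max\{0,\rho_v-(D_v-D_z)\}$, and the inequality follows from $\rho_v\le D_v$. Averaging over $z$ according to $\pi_v$ and using (1) and (6), we obtain

$$\int_0^{\rho_v}x^k(\partial\mathbf B(Y_\rho,\rho))\,d\rho\ge\rho_v\Bigl(1-\frac{\ell^0_v}{D_v}\Bigr)\ge(1-\gamma)\rho_v.$$

Sum over $v$ and apply Proposition 3.1. ∎

We use two sets of parameters, one for expected cost and one for local bounds. In each row, $\varepsilon=\beta/(4(C\eta-\beta))$ and $\varepsilon'=1/(2(C-1))$.

| $C$ | $\theta$ | $b$ | $\beta$ | $\eta$ | $\varepsilon$ | $\varepsilon'$ |
|---|---|---|---|---|---|---|
| $15/2$ | $2/5$ | $10/3$ | $2$ | $3/5$ | $1/5$ | $1/13$ |
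| $17/2$ | $8/17$ | $34/9$ | $3$ | $2/3$ | $9/32$ | $1/15$ |

Substitution shows that both rows satisfy

$$\max\{2b,\ \tfrac32b+2,\ 2\beta\}\le C,\qquad \frac{C\eta-\beta}\beta\le C(1-\eta),\tag{9}$$

$$(1+\varepsilon)b+(1+\varepsilon')\frac2\eta\ln\frac1{1-\eta}\le C.\tag{10}$$

The left side of (10) is below 7.29 in the first row and below 8.36 in the second.

**Lemma 4.5.** *For either row and every scenario $k$, we can find a plan of $\beta$-cost at most $C\cdot\mathrm{LP}_k$ deterministically in polynomial time.*

*Proof.* *Case (i): $\delta\ge\delta_0$.* Apply Lemma 4.3 with its parameter set to 1. By (8), the first term of its bound is at most $2b\,\sigma c(x^k)$. If $\delta\ge\beta\delta_0$, then (6) and (8) give

$$R_v\le\tfrac32b\,\delta\ell^1_v+2\beta\delta_0(\ell^0_v+\ell^1_v)\le(\tfrac32b+2)\,\delta\ell^1_v+2\beta\,\delta_0\ell^0_v.$$

Otherwise $R_v\le\frac32\beta\delta_0D_v\le\frac32\beta(\delta_0\ell^0_v+\delta\ell^1_v)$. The claim follows from (9).

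*Case (ii): $\delta<\delta_0$.* We use a random threshold, as in the rounding of prize-collecting Steiner tree [17, §5.7]. Choose $\gamma$ uniformly in $[0,\eta]$.

Route the terminals of $S(\gamma)$ to $r$ entirely on second-stage cables, by applying Corollary 4.1 with parameter $\varepsilon'$ to the tree of Lemma 4.4. This costs at most

$$(1+\varepsilon')\frac2{1-\gamma}\,\sigma c(x^k)+\sum_{v\in S(\gamma)}q_v\,C\delta D_v.$$

For the other terminals, apply Lemma 4.3 with parameter $\varepsilon$, setting the demands in $S(\gamma)$ to zero. Its first term is at most $(1+\varepsilon)b\,\sigma c(x^k)$. By (9),

$$R_v=\Bigl(C\eta\,\delta_0+\frac{C\eta-\beta}\beta\,\delta\Bigr)D_v\le C\bigl(\delta+\eta(\delta_0-\delta)\bigr)D_v.$$

The expected total coefficient of $\sigma c(x^k)$ is the left side of (10). Moreover, $\Pr[v\notin S(\gamma)]\le\ell^0_v/(\eta D_v)$. The expected coefficient of $q_v$ is therefore at most

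$$C\delta D_v+\Pr[v\notin S(\gamma)]\,C\eta(\delta_0-\delta)D_v\le C\bigl(\delta D_v+(\delta_0-\delta)\ell^0_v\bigr)\le C(\delta_0\ell^0_v+\delta\ell^1_v),$$

where the last step uses (6). So the expected $\beta$-cost is at most $C\cdot\mathrm{LP}_k$. The plan depends only on $S(\gamma)$, which takes at most $|S|+1$ values. We try them all. ∎

**Theorem 4.3.** *For arbitrary demands and multipliers, monotone stochastic network design has a deterministic 7.5-approximation algorithm. Moreover, any feasible point of* (P) *can be rounded in deterministic polynomial time to a monotone solution with $\mathrm{Cost}_i\le8.5\,\mathrm{LP}_i$ for all $i=0,\dots,m$.*

*Proof.* Let $T$ be a minimum spanning tree of $X$. For the first claim, start from a point minimizing $\mathrm{LP}_0+\sum_kp_k\mathrm{LP}_k$. Use the first row of parameters, Lemma 4.5, and Lemma 4.2(i). By (8), the coefficient of $\mathrm{LP}_0$ is $\frac32\cdot5=7.5$.

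For the second claim, use the second row and Lemma 4.2(ii). The coefficient of $\mathrm{LP}_0$ is $2\cdot\frac{17}4=8.5$. ∎

## 5. Risk-bounded network design

Suppose we are given budgets $B_0,\dots,B_m\in[0,\infty]$ and want $\mathrm{Cost}_i\le B_i$ for every $i$. Say that an algorithm has *factor $C$ against a class of solutions* if it does one of the following:

- It correctly reports that no solution in the class meets the budgets.
- It returns a solution with $\mathrm{Cost}_i\le CB_i$ for all $i$, whose expected cost is at most $C$ times that of every solution in the class that meets the budgets.

**5.1. Steiner tree.**

**Theorem 5.1.** *Budgeted stochastic Steiner tree has a deterministic polynomial-time algorithm with factor 4 against tree solutions.*

*Proof.* Add the constraints $\sigma_ic(x^i)\le B_i$ to (P), and minimize the fractional expected cost. If this program is infeasible, no tree solution meets the budgets. Otherwise apply Theorem 3.1 with $\theta=1/2$. ∎

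Lemma 3.1 bounds each coordinate separately, so it lets us remove the tree restriction imposed in [11, §5.1].

**Theorem 5.2.** *Budgeted stochastic Steiner tree has a deterministic polynomial-time algorithm with factor $21/4$ against arbitrary solutions.*

*Proof.* Put $y_0=\frac89\sigma_0c(x^0)$ and $y_k=\frac23\sigma_kc(x^k)$. By Lemma 3.1 with $t=1/2$, every solution yields a feasible point of (P) with $y_i\le\mathrm{Cost}_i$ for all $i$.

Minimize $y_0+\sum_kp_ky_k$ over (P) subject to $y_i\le B_i$, and report infeasibility if there is no such point. Otherwise apply Theorem 3.1 with $\theta=3/7$. The resulting solution has

$$\mathrm{Cost}_0\le\tfrac{14}3\sigma_0c(x^0)=\tfrac{21}4y_0,\qquad \mathrm{Cost}_k\le\tfrac72\sigma_kc(x^k)=\tfrac{21}4y_k.\qquad∎$$

The *demand-robust* problem of [4] minimizes $\mathrm{Cost}_0+\max_{k\ge1}\mathrm{Cost}_k$. Minimizing $y_0+\max_{k\ge1}y_k$ over (P) is a linear program, and the same rounding applies.

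**Corollary 5.1.** *Rooted demand-robust Steiner tree with explicit scenarios and scenario-dependent multipliers has a deterministic 5.25-approximation algorithm.*

**5.2. Network design.**

**Theorem 5.3.** *Budgeted stochastic network design has a deterministic polynomial-time algorithm with factor 8.5 against monotone solutions.*

*Proof.* Minimize $\mathrm{LP}_0+\sum_kp_k\mathrm{LP}_k$ over (P) subject to $\mathrm{LP}_i\le B_i$. If this is infeasible, no monotone solution meets the budgets. Otherwise use the second part of Theorem 4.3. ∎

## 6. Future work

Theorem 3.2 limits local rounding of (P). It is not a hardness result, and a stronger relaxation might give a factor below 4 for the budgeted problem. We also do not know whether 4 is achievable against arbitrary first stages. For network design, we have no matching lower bounds. When some $\delta_k<\delta_0$, we leave the approximability of the unrestricted problem open. Example 4.1 shows that a constant-factor algorithm for it would have to buy cycles in the first stage.
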